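# The Critical Temperature of Operator-Valued Q-Learning: Matching Bounds for the Infinite-Horizon Soft Bellman Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-valued $Q$-learning (Das and Das, 2026) replaces the maximum over actions by a matrix log-sum-exp with inverse temperature $\beta$. Its control update converges for a finite horizon. For an infinite horizon with non-commuting values and discount $\gamma\ge\frac12$, the available contraction condition fails at every temperature. We determine how far that condition can be improved. With $H=\lceil1/(1-\gamma)\rceil$ and rewards bounded by $R_{\max}$, the threshold for convergence uniformly in the size of the process is

$$\beta R_{\max}\;\asymp\;(1-\gamma)\,\frac{\log\log H}{\log H}\qquad(\gamma\to1).$$

Below this order the fixed point is unique, value iteration halves its error every $8H$ steps, and the sampled update converges almost surely. Above it, unitary processes admit no uniform convergence rate, and a process with one state and two quantum channels has three fixed points and a periodic orbit. The threshold comes from two-sided estimates for deep compositions of arithmetic and log-exponential matrix means. These compositions are non-expansive on scalars but are not uniformly Lipschitz on any ball of matrices, however small. We also show that one log-sum-exp has Lipschitz constant exactly $\sinh(\beta M)/(\beta M)$ on the ball of radius $M$, which answers a question of Das and Das.

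## 1 Introduction

The scalar soft Bellman operator is a $\gamma$-contraction at every temperature. Das and Das (2026) extend it to decision processes whose actions transform a matrix-valued latent state. Each $Q(s,a)$ becomes a self-adjoint matrix, and the backup produces an upper bound on the value of every policy.

They prove that the sampled backup converges for a finite horizon. For an infinite horizon they obtain a contraction when $\gamma e^{2\beta M_\beta}<1$, where $M_\beta=(R_{\max}+\gamma\beta^{-1}\log K)/(1-\gamma)$ and $K$ is the number of actions. The left-hand side is at least $\gamma K^{2\gamma/(1-\gamma)}$, so no $\beta$ qualifies once $K\ge2$ and $\gamma\ge\frac12$. We find the correct condition up to a constant factor.

**A simple example of the problem.** Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices and let $\beta=1$. The log-sum-exp of the two matrices $30\sigma_z\pm\eta\sigma_x$ is a multiple of the identity plus $G(\eta)\sigma_z$, where

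$$G(\eta)=\operatorname{artanh}\frac{30\tanh\sqrt{900+\eta^2}}{\sqrt{900+\eta^2}}.\tag{1}$$

Here $G(0)=30$, while $G(\pm1)<\operatorname{arsinh}30<5$. A unit change in the inputs moves the output by more than $25$. Feeding the output back into $\eta$ gives a qubit process with three fixed points (Proposition 1).

**Why small values are not enough.** In this example $\beta Q$ is large. One might expect stability once $\beta R_{\max}/(1-\gamma)$ is below a small absolute constant, since the log-sum-exp is then nearly linear. No such constant exists. The backup alternates between averaging $Q$ over next states and averaging $e^{\beta Q}$ over actions. In high dimension, $n$ alternations on a ball of radius $m$ can amplify a perturbation by roughly $n^{cm}$. The threshold is where this power of the horizon overtakes a power of $1/m$.

**Scope.** We study the recursion of Das and Das without modification, for unitary dynamics and for their extension to quantum channels. Our results concern its convergence, and not the slack of the resulting certificate.

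**Relation to prior work.** The closest work is Das and Das (2026). Their Proposition 6 bounds the one-step Lipschitz constant by $e^{2\beta M}$. They observe ratios up to $1.48$ and leave the gap open. Gaubert and Stott (2017) study dynamic programming with minimal Löwner upper bounds, where contraction and monotonicity also fail. Audenaert and Hiai (2013) give counterexamples to order inequalities between related matrix means. In scalar reinforcement learning, several fixed points can occur for the Boltzmann-weighted backup but not for log-sum-exp (Asadi and Littman, 2017).

Our lower bound uses the classical Wiener–Hopf factorisation of a jump symbol (Böttcher and Silbermann, 2006). The growth it exploits is related to that of LU factors (Feischl, 2022) and of matrix Carleson embeddings (Nazarov et al., 2002). Our upper bound adapts the bisection argument of the multiplicative sewing lemma (Feyel et al., 2008) to a case where errors do not decay across scales. The passage from bounded sensitivity to geometric decay follows an idea of Datko (1970), and the separation of sampling noise follows Tsitsiklis (1994).

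**Contributions.**

1. Matching bounds on the critical inverse temperature (Theorem 1), and a qubit counterexample at $\beta R_{\max}=50(1-\gamma)$ (Proposition 1).
2. Almost-sure convergence of the infinite-horizon sampled update below the threshold (Theorem 2).
3. The exact one-step Lipschitz constant (Proposition 2), and upper and lower bounds at depth $n$ (Theorem 3).

## 2 Preliminaries

**Operators.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the unnormalised trace and Hilbert–Schmidt norms, and $\preceq$ for the Löwner order. UCP means unital and completely positive. We use Stinespring's theorem, the operator convexity of $1/y$, and the operator Jensen inequality $\iota^*f(Y)\iota\preceq f(\iota^*Y\iota)$ for operator concave $f$ and isometries $\iota$ (Bhatia, 2007).

**Processes.** A process has finitely many states, $K$ actions, a transition kernel $P$, self-adjoint $N\times N$ rewards with $\|R(s,a)\|\le R_{\max}$, and a UCP map $\mathcal K_a^\dagger$ for each action. It is *unitary* if $\mathcal K_a^\dagger(Y)=U_a^*YU_a$. The soft Bellman operator is

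$$(\mathcal T_\beta Q)(s,a)=\mathcal K_a^\dagger\Big(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\operatorname{LSE}_\beta\big(Q(s',\cdot)\big)\Big),\qquad \operatorname{LSE}_\beta(x)=\tfrac1\beta\log\sum_ie^{\beta x_i}.$$

**Normalisation.** We replace $Q$ by $\beta Q-\frac{\gamma\log K}{1-\gamma}I$ throughout. The backup becomes

$$(\mathcal TQ)(s,a)=\mathcal K_a^\dagger\Big(\beta R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')\Big),\qquad V(s)=\log\frac1K\sum_ae^{Q(s,a)}.\tag{2}$$

Put $\|Q\|=\max_{s,a}\|Q(s,a)\|$, and let $\mathcal B_m$ be the self-adjoint ball of radius $m$. We call $m=\beta R_{\max}/(1-\gamma)>0$ the *level*. Then

$$\|\mathcal TQ\|\le(1-\gamma)m+\gamma\|Q\|.\tag{3}$$

So $\mathcal B_m$ is invariant and contains every fixed point, and every orbit eventually stays in $\mathcal B_{2m}$.

## 3 The Critical Temperature

Let $H=\lceil1/(1-\gamma)\rceil$ and $\mu=\log\log H/\log H$.

**Theorem 1 (Critical temperature).** *There are absolute constants $c_0>0$ and $\gamma_0<1$ such that the following hold for all $\gamma\in[\gamma_0,1)$.*

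*(a) If $m\le c_0\mu$, every process of level $m$ has a unique fixed point $Q^\star$, and*
$$\|\mathcal T^{8H}Q-\mathcal T^{8H}Q'\|\le\tfrac12\|Q-Q'\|\qquad(Q,Q'\in\mathcal B_{2m}).$$
*Value iteration converges to $Q^\star$ from every self-adjoint initial table.*

*(b) If $m\ge600\mu$, some process of level $m$ with one state and two actions has at least three fixed points and a non-constant periodic orbit.*

*(c) If $m\ge600\mu$, there is $\delta>0$ such that, for every $t\ge1$, some unitary process of level $m$ with two actions has tables $Q,Q'\in\mathcal B_m$ with $\|\mathcal T^tQ-\mathcal T^tQ'\|\ge\delta$. All its unitaries can be taken to be $I$.*

Call a level *uniformly stable* if $\sup\|\mathcal T^tQ-\mathcal T^tQ'\|\to0$, where the supremum runs over processes of that level and $Q,Q'\in\mathcal B_m$. By Theorem 1, the supremum of the uniformly stable levels is $\Theta(\mu)$, both for unitary processes and for channels.

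In case (a) the finite-horizon certificates converge to the fixed point. The truncation bound of Das and Das (2026, Theorem 2 and Proposition 12) then shows that it is an infinite-horizon certificate.

The *sampled update* picks a pair $(s,a)$ using the past and draws $s'\sim P(\cdot\mid s,a)$. On the $i$-th visit to that pair it sets

$$Q(s,a)\leftarrow(1-\alpha_i)Q(s,a)+\alpha_i\,\mathcal K_a^\dagger\big(\beta R(s,a)+\gamma V(s')\big).$$

**Theorem 2 (Sampled control for an infinite horizon).** *In the setting of Theorem 1(a), let $\alpha_i\in[0,1]$ be deterministic with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. If every pair is visited infinitely often, the sampled update converges almost surely to $Q^\star$ from every self-adjoint initial table.*

**Proposition 1 (A qubit counterexample).** *For every $\gamma\in[\frac12,1)$, some unitary process of level $50$ with $N=K=2$ has at least three fixed points.*

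**What is and is not proved.** Theorem 1 is asymptotic in $\gamma$, and we have not optimised its constants. For channels it locates the threshold for uniqueness as well as the threshold for uniform stability. For unitary processes it locates the latter, using processes whose size grows with $t$. The level at which a single finite unitary process first has several fixed points lies between $c_0\mu$ and $50$, and we do not determine it.

## 4 Properties of Iterated Operator Means

**Proposition 2 (Exact Lipschitz constant).** *For $K,N\ge2$, the smallest $L$ such that*
$$\|\operatorname{LSE}_\beta(x)-\operatorname{LSE}_\beta(y)\|\le L\max_i\|x_i-y_i\|$$
*for all self-adjoint $x_i,y_i$ of norm at most $M$ is $L=\sinh(\beta M)/(\beta M)$.*

At $\beta M=10$ this constant is about $1101$, against $e^{2\beta M}\approx4.9\times10^8$. It gives a contraction on $\mathcal B_m$ when $\gamma\sinh(m)/m<1$, that is, up to $m\sim\sqrt{6/H}$. To reach $m\asymp\mu$ we must analyse many backups together.

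**Definition 1 (Iterated means).** Let $\Phi$ be a UCP map between finite-dimensional $C^*$-algebras. Its *arithmetic mean* is $x\mapsto\Phi(x)$ and its *exponential mean* is $x\mapsto\log\Phi(e^x)$. Let $L_n(m)$ be the supremum of the Lipschitz constants on $\mathcal B_m$ of all compositions of $n$ means.

Means map $\mathcal B_m$ into $\mathcal B_m$ and commute with adding a multiple of $I$. On commutative algebras every composition of means is $1$-Lipschitz.

**Theorem 3 (Sensitivity at depth $n$).** *There are absolute constants $c_1,C_1>0$ such that, for all $n\ge1$ and $0<m\le1$:*

*(a) $L_n(m)\le1+C_1m\,n^{C_1m}$ whenever $C_1m\,n^{C_1m}\le1$;*

*(b) $L_{2n}(m)\ge c_1m^3\,n^{m/40}/\log(2n)$.*

Thus $\sup_nL_n(m)=\infty$ for every $m>0$. As $m\to0$, the least depth at which $L_n(m)>2$ is $\exp\Theta\big(\frac1m\log\frac1m\big)$. Setting this depth equal to $H$ gives $m\asymp\mu$.

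## 5 Conclusion

The infinite-horizon guarantee for operator-valued $Q$-learning extends to discounts arbitrarily close to one, provided $\beta R_{\max}$ is at most a small multiple of $(1-\gamma)\log\log H/\log H$. No guarantee that is uniform in the process can improve this order. The threshold in a fixed dimension, and the threshold for uniqueness in finite unitary processes, remain open.

## References

- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.
- K. M. R. Audenaert and F. Hiai. On matrix inequalities between the power means: counterexamples. arXiv:1302.7040, 2013.
- R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
- A. Böttcher and B. Silbermann. *Analysis of Toeplitz Operators*, 2nd ed. Springer, 2006.
- S. Das and S. Das. Operator-valued Q-learning: compositional Bellman recursions for order-sensitive decision making. arXiv:2611.30255, 2026.
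- R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32, 1970.
- M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 2022. arXiv:2008.12198.
- D. Feyel, A. de La Pradelle and G. Mokobodzki. A non-commutative sewing lemma. *Electron. Commun. Probab.* 13, 2008.
- S. Gaubert and N. Stott. Tropical Kraus maps for optimal control of switched systems. arXiv:1706.04471, 2017.
- F. Nazarov, G. Pisier, S. Treil and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.* 542, 2002.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.

# Appendix

Appendix A derives the results of Section 3 from Theorem 3. Appendix B proves the results of Section 4 and does not use Appendix A. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\beta$ is absorbed into $R$. For $\gamma\ge\frac12$ we have $\frac18\le\gamma^H\le\frac1e$.

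## A Proofs for Section 3

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *Let $\mathcal TQ=r+\gamma\Psi(\log\Phi(e^Q))$, with $\Phi,\Psi$ UCP and $r$ self-adjoint with $\|r\|\le(1-\gamma)m$. If $L_{16H}(2m)\le2$, then $\mathcal T^{8H}$ is $\frac12$-Lipschitz on $\mathcal B_{2m}$.*

*Proof.* Let $n=8H$ and consider
$$Q_k=(1-\gamma)\rho_k+\gamma\Psi(\log\Phi(e^{Q_{k-1}})),\qquad 1\le k\le n.$$
The map $(Q_0,\rho_1,\dots,\rho_n)\mapsto Q_k$ is a composition of $2k$ means on direct sums, with the $\rho$'s carried along by the identity. It is therefore $2$-Lipschitz on $\mathcal B_{2m}$.

Differentiate at $\rho_k=r/(1-\gamma)$ and any $Q_0\in\mathcal B_{2m}$. Let $h_k$ be the derivative of $Q_k$ when $Q_0$ moves in a self-adjoint direction of norm one. Then $\|h_k\|\le2$.

Now hold $Q_0$ fixed and move every $\rho_k$ in the direction $h_k/2$, which has norm at most one. The $k$-th perturbation enters $Q_k$ as $(1-\gamma)h_k/2$, so it reaches $Q_n$ as $(1-\gamma)h_n/2$. Summing over $k$ gives $n(1-\gamma)\|h_n\|/2\le2$, whence $\|h_n\|\le\frac12$. ∎

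The backup (2) has this form. Take $c_0=1/(4C_1)$. For $m\le c_0\mu$,
$$2C_1m\,(16H)^{2C_1m}\le C\mu\sqrt{\log H}\to0\qquad(H\to\infty).$$
So Theorem 3(a) gives $L_{16H}(2m)\le2$ for $\gamma$ close to one. Lemma 1, Banach's theorem and (3) finish the proof. ∎

### A.2 Nested compressions

**Lemma 2.** *In the definition of $L_n(m)$ it suffices to consider compositions $S_0\circ\dots\circ S_{n-1}$ of the following kind. There are finite-dimensional Hilbert spaces $\mathcal H_0\subseteq\dots\subseteq\mathcal H_n$ with inclusions $\iota_k:\mathcal H_k\to\mathcal H_{k+1}$, and each $S_k$ is $x\mapsto\iota_k^*x\iota_k$ or $x\mapsto\log(\iota_k^*e^x\iota_k)$.*

*Proof.* Let $\Phi_k:\mathcal A_{k+1}\to\mathcal A_k$ be the UCP maps of a composition, and let $\pi_0$ be a faithful unital representation of $\mathcal A_0$. Stinespring's theorem gives, inductively, unital representations $\pi_{k+1}$ and isometries $\iota_k$ with $\pi_k\Phi_k=\iota_k^*\pi_{k+1}(\cdot)\iota_k$. These representations commute with functional calculus, $\pi_n$ is contractive, and $\pi_0$ is isometric. ∎

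### A.3 Proof of Theorem 1(b)

*An amplifier.* Let $\ell=200\mu$ and $n=2H$. For large $H$, Theorem 3(b) gives
$$L_n(\ell)\ge c_1\ell^3(\log H)^5/\log(2H)>2^{10}.$$
So there are a composition as in Lemma 2, a trajectory $x_k=S_k(x_{k+1})$ in $\mathcal B_\ell$, and a self-adjoint direction $h$ at $x_n$ with $\|h\|=1$, whose image $h_0$ under the derivative has norm $\lambda>2^{10}$.

Double all the spaces, replacing $x_k$ by $x_k\oplus x_k$ and $h$ by $h\oplus(-h)$. Then $h$ has both eigenvalues $\pm1$. There are also unit vectors $u_\pm\in\mathcal H_0$ with $\langle u_\pm,h_0u_\pm\rangle=\pm\lambda$ and $\langle u_+,x_0u_+\rangle=\langle u_-,x_0u_-\rangle$. The UCP map
$$\Theta(Y)=\langle u_+,Yu_+\rangle\frac{I+h}2+\langle u_-,Yu_-\rangle\frac{I-h}2$$
sends $h_0$ to $\lambda h$ and $x_0$ to a multiple of $I$.

*Closing the loop.* Put $p=3H$ and $x_p=\Theta(x_0)$. For $n\le k<p$ let $\mathcal H_{k+1}=\mathcal H_n$ and $S_k=\mathrm{id}$, and let $x_k$ interpolate linearly between $x_n$ and $x_p$. Put $S_p=\Theta$ and read indices modulo $p+1$.

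Define $r_{k+1}=x_k-\gamma x_{k+1}$ for $n\le k<p$, and $r_{k+1}=(1-\gamma)x_{k+1}$ otherwise. Then $\|r_k\|\le2\ell/H+(1-\gamma)\ell\le3(1-\gamma)\ell$, and $(x_k)$ is a fixed point of the simultaneous update

$$v_k\leftarrow S_k(r_{k+1}+\gamma v_{k+1}),\qquad k\in\mathbb Z/(p+1).\tag{4}$$

The range of $\Theta$ is spanned by $I$ and $h$, and means commute with scalar shifts. One passage around the loop therefore acts on $v_p=zI+\theta h$ by
$$(z,\theta)\mapsto\big(\gamma^{p+1}z+b(\theta),\ \Gamma(\theta)\big)$$
for smooth functions $b,\Gamma$. We have $\Gamma(0)=0$ and $\Gamma'(0)=\gamma^{3H+1}\lambda>1$. Since (4) preserves $\mathcal B_{3\ell}$ and $\|zI+\theta h\|=|z|+|\theta|$, we also have $|\Gamma(\pm3\ell)|\le3\ell$.

Hence $\Gamma$ has a positive and a negative fixed point besides $0$. Each of the three gives a fixed point of (4), with $z=b(\theta)/(1-\gamma^{p+1})$.

For a periodic orbit, start from $(x_k)$ and replace coordinate $p$ by that of another fixed point. At each step the replaced coordinate moves one place around the loop. The orbit is non-constant and returns after $p+1$ steps.

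*Realising the loop as a process.* Let $\mathcal G=\bigoplus_{k=0}^p\mathcal G_k$, with $\mathcal G_k=\mathcal H_{k+1}$ for $k<p$ and $\mathcal G_p=\mathcal H_p$. For an operator $Y$ on $\mathcal G$, let $Y_k$ be its compression to $\mathcal H_k\subseteq\mathcal G_k$. Define the UCP map
$$\Psi(Y)=Y_1\oplus\dots\oplus Y_p\oplus\Theta(Y_0).$$
Let $U$ act on $\mathcal G_k$ as $2\iota_k\iota_k^*-I$ if $S_k$ is an exponential mean, and as $I$ otherwise.

Take one state and two actions, with dual maps $\Psi$ and $U\Psi(\cdot)U$. Both have reward $R=\bigoplus_kr_k$, where $r_k$ is extended by zero to $\mathcal G_k$. This process has level $3\ell=600\mu$, and hence every larger level. In terms of $V$, the backup is
$$V\mapsto V'=\log\tfrac12\big(e^Y+Ue^YU\big),\qquad Y=\Psi(R+\gamma V).$$
Averaging with a reflection deletes the off-diagonal blocks, so $V'_k=S_k(r_{k+1}+\gamma V_{k+1})$. Moreover $Y$, and hence the next table $(Y,UYU)$, depends only on the compressions $V_k$. The fixed points and the periodic orbit of (4) therefore lift to $\mathcal T$. ∎

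### A.4 Proof of Theorem 1(c) and Proposition 1

It is convenient to allow *random unitaries*. The pair $(s,a)$ draws $(s',U)$ from a finitely supported law, and the backup is $\mathbb E\,U^*(R(s,a)+\gamma V(s'))U$.

Such a recursion is reproduced by an ordinary process of the same level with identity dynamics. Use states $(s,W)$ with $W$ unitary, transitions to $(s',UW)$, and rewards $W^*\mathbb E[U^*R(s,a)U]W$. The correspondence
$$Q((s,W),a)=W^*Q(s,a)W$$
intertwines the two backups. We keep only the states reachable from $(s_0,I)$, and in both constructions below these are finitely many.

*Proof of Theorem 1(c).* Take the process of A.3 and two of its fixed points $Q^1,Q^2$, with values $V^1,V^2$. Let $\delta=\|Q^1-Q^2\|>0$.

Write $\Psi(Y)=\iota^*(Y\otimes I_d)\iota$ with $\iota$ an isometry. Let $\mathcal L_i=\mathcal G\otimes(\mathbb C^d)^{\otimes i}$, embedded in $\mathcal L_{i+1}$ by $\iota\otimes I$, and let $\pi_i(Y)=Y\otimes I$ on $\mathcal L_i$. The compression of $\pi_{i+1}(Y)$ to $\mathcal L_i$ is then $\pi_i(\Psi(Y))$.

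Use the latent space $\mathcal L_t$ and states $0,\dots,t$, with $s_0=0$. State $t$ is absorbing, with zero reward and identity unitary. State $i<t$ moves to $i+1$ with reward $\pi_{i+1}(R)\oplus0$. There, action $a\in\{0,1\}$ uses the unitary $Z(\pi_i(U^a)\oplus I)$, where $Z$ is uniform on $\{I,2P_i-I\}$ and $P_i$ projects onto $\mathcal L_i$.

Suppose that $V(i+1)$ compresses to $\pi_{i+1}(V^j)$ on $\mathcal L_{i+1}$. Then the backed-up $Q(i,a)$ commutes with $P_i$ and restricts to $\pi_i(Q^j(a))$, so $V(i)$ restricts to $\pi_i(V^j)$.

Initialise both entries at state $t$ to $\pi_t(V^j)$ and all other entries to zero. By induction, after $t$ backups the entries at state $0$ restrict to $Q^j(a)$. The tables for $j=1,2$ are thus at least $\delta$ apart. ∎

*Proof of Proposition 1.* Take a cycle of $H$ states with the constant reward
$$R=\frac{1-\gamma}{1-\gamma^H}\big(30\sigma_x-15\gamma^H\sigma_z\big),\qquad\|R\|\le50(1-\gamma).$$
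At one state the two actions use the Hadamard matrix $\mathsf H$ and $\mathsf H\sigma_z$. At all other states both use $I$. These matrices generate a finite dihedral group, so the reduction above gives a finite process.

One passage around the cycle sends $zI+\theta\sigma_z$ to
$$(\gamma^Hz+b(\theta))I+G\big(\gamma^H(\theta-15)\big)\sigma_z$$
for some function $b$, with $G$ as in (1). We have $G(0)=30$, $G(-1)<5$, and $0<G(\eta)<30$ for $\eta\ne0$. Since $7\le15-\gamma^{-H}<15$, the function $G(\gamma^H(\theta-15))-\theta$ has signs $+,-,+,-$ at $\theta=0,\ 15-\gamma^{-H},\ 15,\ 30$. This gives three zeros, and hence three fixed points. ∎

### A.5 Proof of Theorem 2

Let $Q_k$ be the table after $k$ updates. Then $\|Q_k\|\le\max(m,\|Q_0\|)$. Each target is $(\mathcal TQ_k)(s,a)$ plus a bounded martingale difference. For such differences $\zeta_i$, the recursion $u\leftarrow(1-\alpha_i)u+\alpha_i\zeta_i$ tends to zero almost surely (Das and Das, 2026, Lemma 1). Unrolling the updates therefore gives, almost surely,

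$$Q_k(s,a)=\sum_{j\le k}w_{kj}(s,a)\,(\mathcal TQ_j)(s,a)+o(1).\tag{5}$$

Here $w_{kj}\ge0$, $\sum_jw_{kj}=1$, and $w_{kj}\to0$ for fixed $j$. The vanishing weight of the initial table has been moved to $j=k$. Fix a sample path on which (5) holds. By (3), $\limsup\|Q_k\|\le m$.

Let $\delta=\limsup\|Q_k-Q^\star\|$ and $\eta>0$. Choose $k_0$ so that $Q_k\in\mathcal B_{2m}$ and $\|Q_k-Q^\star\|\le\delta+\eta$ for $k\ge k_0$. Move the weights of all $j<k_0$ to $j=k$, which preserves (5). On sequences of tables define, entrywise,
$$(\widehat{\mathcal T}Y)_k=\sum_{j=k_0}^kw_{kj}\,\mathcal TY_j .$$
On every finite initial segment, $\widehat{\mathcal T}$ has the form required by Lemma 1 and fixes the constant sequence $Q^\star$. Hence $\|(\widehat{\mathcal T}^{8H}Q)_k-Q^\star\|\le(\delta+\eta)/2$.

If two bounded sequences differ by $o(1)$, so do their images under $\widehat{\mathcal T}$. Applying this repeatedly to (5) gives $Q_k-(\widehat{\mathcal T}^{8H}Q)_k\to0$. Thus $\delta\le(\delta+\eta)/2$ for every $\eta>0$, and $\delta=0$. ∎

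## B Proofs for Section 4

### B.1 Proof of Proposition 2

By scaling, take $\beta=1$. For self-adjoint $x,h$ with $\|x\|\le M$, Duhamel's formula gives $D\exp(x)[h]=e^{x/2}\tilde he^{x/2}$, where
$$\tilde h=\int_{-1/2}^{1/2}e^{tx}he^{-tx}\,dt=\int_{-1/2}^{1/2}\big(\cosh(tx)\,h\cosh(tx)-\sinh(tx)\,h\sinh(tx)\big)\,dt.$$
Therefore $\pm\tilde h\preceq\|h\|\int_{-1/2}^{1/2}\cosh(2tx)\,dt\preceq L\|h\|I$, with $L=\sinh(M)/M$.

If each $x_i$ moves at speed at most one, it follows that $S=\sum_ie^{x_i}$ satisfies $\pm\dot S\preceq LS$. The derivative $D\log(S):Y\mapsto\int_0^\infty(S+u)^{-1}Y(S+u)^{-1}du$ is a positive map and sends $S$ to $I$. So $\log S$ moves at speed at most $L$.

For sharpness, take $N=2$ (padding with zeros for larger $N$) and
$$x_j(\varphi)=M\Big(\cos\varphi\,\sigma_z+\sin\varphi\big(\cos\tfrac{2\pi j}K\,\sigma_x+\sin\tfrac{2\pi j}K\,\sigma_y\big)\Big).$$
Then $\|x_j\|=\|x_j'\|=M$ and $\frac1K\sum_je^{x_j}=\cosh M\,I+\sinh M\cos\varphi\,\sigma_z$. The logarithm of the lower diagonal entry has derivative
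$$\frac{\sinh M\sin\varphi}{\cosh M-\sinh M\cos\varphi},$$
which equals $\sinh M$ at $\varphi=\arccos(\tanh M)$. ∎

### B.2 The adjoint of the derivative

Fix a composition as in Lemma 2 and a trajectory $x_k=S_k(x_{k+1})$ in $\mathcal B_m$. Write $A\otimes B$ for the map $\xi\mapsto A\xi B^*$. For a function $f$ of two variables, write $f[x]=f(x\otimes I,I\otimes x)$. Put
$$g(s,t)=\frac{e^s-e^t}{s-t}.$$
This function is entire and has no zeros with $|s-t|<2\pi$. Let $g_k=g$ if $S_k$ is exponential and $g_k=1$ otherwise.

Since $D\exp(x)=g[x]$, perturbations obey $g_k[x_k]h_k=\iota_k^*(g_k[x_{k+1}]h_{k+1})\iota_k$. Under the pairing $\operatorname{Tr}(h\xi)$, the adjoint of $h_{k+1}\mapsto h_k$ is

$$\Pi_{k,k+1}=g_k[x_{k+1}]\,(\iota_k\otimes\iota_k)\,g_k[x_k]^{-1}.\tag{6}$$

Let $\Pi_{jk}=\Pi_{k-1,k}\cdots\Pi_{j,j+1}$. Then $\operatorname{Tr}(h_0\xi)=\operatorname{Tr}(h_n\Pi_{0n}\xi)$.

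### B.3 Proof of Theorem 3(a)

Assume $m\le\frac14$. We bound $\Pi_{0n}$ in trace norm. We first freeze one of the two variables in (6) at a complex number $s$, and show that the resulting product is bounded at every depth. We then estimate the error made by freezing. Define
$$J_{k,k+1}(s)=g_k(x_{k+1},s)\,\iota_k\,g_k(x_k,s)^{-1},\qquad J_{jk}(s)=J_{k-1,k}(s)\cdots J_{j,j+1}(s)=\sum_{a\ge0}J_{jk}^{(a)}s^a.$$
These maps $\mathcal H_j\to\mathcal H_k$ are holomorphic for $|s|<6$. Write $J_{jk}=J_{jk}(0)$.

**Lemma 3.** *The inequality $J_{jk}(s)^*w(x_k)J_{jk}(s)\preceq w(x_j)$ holds in each of these cases:*

*(i) $w(t)=\pm1-t$ and $|s|\le1$;*

*(ii) $w(t)=-t^2$ and $s=0$;*

*(iii) $w(t)=t-2t^2/(1+t)$ and $s=0$.*

*Proof.* It suffices to treat one step. Each $w$ is operator concave on $(-1,\infty)$, so Jensen's inequality settles arithmetic steps. For exponential steps it suffices, again by Jensen's inequality, that
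$$\tilde w(y)=|g(\log y,s)|^2\,w(\log y)=q(y)\frac{w(\log y)}{|\log y-s|^2},\qquad q(y)=|y-e^s|^2,$$
be operator concave on $(e^{-1},\infty)$. In case (ii), $\tilde w(y)=-(y-1)^2$.

For the other cases we use, for $y>0$ and $|\operatorname{Im}s|<\pi$,

$$\frac1{\log y-s}=\frac{e^s}{y-e^s}+\int_{\mathbb R}\frac{e^u}{y+e^u}\,\frac{du}{(u-s)^2+\pi^2}.\tag{7}$$

This is Cauchy's formula in the plane slit along $(-\infty,0]$, with the pole giving the first term and the jump across the slit the second. Since $q$ is a non-negative real quadratic, $q(y)/(y-y_0)$ is an affine function plus $q(y_0)/(y-y_0)$. It is therefore operator convex on $(y_0,\infty)$ for every real $y_0$.

In case (i), write $w(t)=\lambda-t$. By continuity we may assume $\operatorname{Im}s\ne0$. For real $t$,
$$\frac{\lambda-t}{|t-s|^2}=\frac1{\operatorname{Im}s}\operatorname{Im}\frac{\lambda-s}{t-s}.$$
Substituting (7) shows that $\tilde w$ is an affine function plus $\int\frac{e^uq(y)}{y+e^u}\,\omega(u)\,du$, where
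$$\omega(u)=\frac1{\operatorname{Im}s}\operatorname{Im}\frac{\lambda-s}{(u-s)^2+\pi^2}=\frac{|\lambda-s|^2-\pi^2-(u-\lambda)^2}{|(u-s)^2+\pi^2|^2}.$$
This is negative because $|\lambda-s|\le2<\pi$.

In case (iii), $w(t)/t^2=1/t-2/(t+1)$. By (7) at $s=0$ and $s=-1$,
$$\tilde w(y)=y-1-\frac2e\,\frac{(y-1)^2}{y-e^{-1}}+\int\frac{e^u(y-1)^2}{y+e^u}\Big(\frac1{u^2+\pi^2}-\frac2{(u+1)^2+\pi^2}\Big)du.$$
The bracket is negative, since $(u+1)^2+\pi^2<2(u^2+\pi^2)$. ∎

For $j\le k$ put $M_i=J_{jk}^*x_k^iJ_{jk}-x_j^i$ for $i=0,1,2$, and $D_{jk}=M_1+M_2$. The three cases of Lemma 3 give

$$\sup_{|s|\le1}\|J_{jk}(s)\|^2\le\frac{1+m}{1-m},\qquad \pm M_0\preceq M_1,\qquad 0\preceq M_2,\qquad M_1\preceq2J_{jk}^*\frac{x_k^2}{1+x_k}J_{jk}.\tag{8}$$

In particular $\|J_{jk}^{(a)}\|\le C$ and $0\preceq D_{jk}\preceq Cm^2I$. Write $D\langle v\rangle=\langle v,Dv\rangle$, and define a seminorm on $\mathcal H_j$ by
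$$d_{jk}(v)^2=\sum_{b\ge0}4^b\,D_{jk}\langle x_j^bv\rangle.$$

**Lemma 4.** *Let $j\le k\le l$ and $\delta_b=x_k^bJ_{jk}-J_{jk}x_j^b$. Then:*

*(i) $d_{jk}(v)\le Cm\|v\|$ and $d_{jk}(x_jv)\le\frac12d_{jk}(v)$;*

*(ii) $\|J_{jk}^{(a)}v\|\le2d_{jk}(v)$ for $a\ge1$;*

*(iii) $\sum_b4^b\|\delta_bv\|^2\le C\,d_{jk}(v)^2$;*

*(iv) $d_{jk}(v)^2+d_{kl}(J_{jk}v)^2\le(1+Cm)\,d_{jl}(v)^2$.*

*Proof.* Part (i) follows from the definition and $\|D_{jk}\|\le Cm^2$.

For (ii), average Lemma 3 with $w=1-t$ over $|s|=1$. Parseval's identity gives
$$(1-m)\sum_{a\ge1}\|J_{jk}^{(a)}v\|^2\le(M_1-M_0)\langle v\rangle\le2D_{jk}\langle v\rangle.$$

For (iii), expand the square and use (8) and Cauchy–Schwarz for $M_1$:
$$\|\delta_1v\|^2=M_2\langle v\rangle-2\operatorname{Re}\langle x_jv,M_1v\rangle+M_0\langle x_jv\rangle\le D_{jk}\langle v\rangle+2D_{jk}\langle x_jv\rangle.$$
Hence $\sum_b4^b\|\delta_1x_j^bv\|^2\le\frac32d_{jk}(v)^2$. Now use $\delta_b=\sum_{i<b}x_k^i\delta_1x_j^{b-1-i}$ and Young's convolution inequality, with $\sum_i(2m)^i\le2$.

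For (iv), note that $D_{jl}=D_{jk}+J_{jk}^*D_{kl}J_{jk}$, so $d_{jk}\le d_{jl}$. Substitute $x_k^bJ_{jk}=J_{jk}x_j^b+\delta_b$ into the left-hand side of (iv). By Minkowski's inequality, its square root is at most
$$d_{jl}(v)+\|D_{kl}\|^{1/2}\Big(\sum_b4^b\|\delta_bv\|^2\Big)^{1/2}\le(1+Cm)\,d_{jl}(v).\qquad∎$$

Write $A\odot B=A\otimes B+B\otimes A$. Our approximation to $\Pi_{jk}$ is
$$F_{jk}=J_{jk}\otimes J_{jk}+\sum_{a\ge1}J_{jk}^{(a)}\odot J_{jk}x_j^a.$$
By (8), $\|F_{jk}\|_{1\to1}\le1+Cm$. Let $E_{jk}=\Pi_{jk}-F_{jk}$.

**Lemma 5.** *For $u,v\in\mathcal H_j$:*

*(i) $\|E_{j,j+1}(uv^*)\|_1\le C\,d_{j,j+1}(u)\,d_{j,j+1}(v)$;*

*(ii) $\|(F_{kl}F_{jk}-F_{jl})(uv^*)\|_1\le C\,d_{jl}(u)\,d_{jl}(v)$ for $j<k<l$.*

*Proof.* (i) Write $J=J_{j,j+1}$, $x=x_j$ and $y=x_{j+1}$. Factor $g_j(s,t)=g_j(s,0)\,g_j(t,0)\,f(s,t)$. Both $f=\sum f_{ab}s^at^b$ and $1/f$ are symmetric and holomorphic for $|s|,|t|<\pi$. Their Taylor coefficients are real and absolutely summable. Then $J_{j,j+1}(s)=f(y,s)Jf(x,s)^{-1}$, and
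$$\Pi_{j,j+1}=\sum_{a,b}f_{ab}\,(y^aJ\otimes y^bJ)\,f[x]^{-1},$$
$$\sum_{a\ge0}J^{(a)}\otimes Jx^a=\sum_{a,b}f_{ab}\,(y^aJ\otimes Jx^b)\,f[x]^{-1},$$
$$J\otimes J=\sum_{a,b}f_{ab}\,(Jx^a\otimes Jx^b)\,f[x]^{-1}.$$
The map $F_{j,j+1}$ is the second line, plus its mirror image, minus the third. Therefore
$$E_{j,j+1}=\sum_{a,b}f_{ab}\,(\delta_a\otimes\delta_b)\,f[x]^{-1}.$$
Expand $f[x]^{-1}$ as a power series and apply Lemma 4(i) and (iii).

(ii) Write $A^{(a)}=J_{jk}^{(a)}$, $B^{(b)}=J_{kl}^{(b)}$, $A=A^{(0)}$, $B=B^{(0)}$, $x=x_j$, $y=x_k$ and $d=d_{jl}$. Multiplying out, and using $J_{jl}^{(i)}=\sum_{a+b=i}B^{(b)}A^{(a)}$, gives
$$F_{kl}F_{jk}-F_{jl}=\sum_{a\ge0,\,b\ge1}B^{(b)}A^{(a)}\odot B\delta_bx^a+\sum_{a,b\ge1}B^{(b)}Ax^a\odot By^bA^{(a)}.$$
In these ranges of $a$ and $b$, Lemma 4 gives
$$\|B^{(b)}A^{(a)}v\|\le Cd(v),\qquad\|B\delta_bx^av\|\le C2^{-a-b}d(v),$$
$$\|B^{(b)}Ax^av\|\le C2^{-a}d(v),\qquad\|By^bA^{(a)}v\|\le C4^{-b}d(v).$$
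In the first bound we apply Lemma 4(ii) to $A^{(a)}$ if $a\ge1$, and to $B^{(b)}$ followed by (iv) if $a=0$. Summing over $a$ and $b$ proves the claim. ∎

*Bisection.* Let $\Lambda=\max_{j\le n}\|\Pi_{jn}\|_{1\to1}$, which is finite. We claim that for $1\le l-j\le2^p$,

$$\|\Pi_{ln}E_{jl}(uv^*)\|_1\le\Lambda\,\varepsilon_p\,d_{jl}(u)\,d_{jl}(v),\qquad\varepsilon_0=C,\quad\varepsilon_{p+1}=(1+Cm)\varepsilon_p+C,\tag{9}$$

with $C$ independent of $p$. The case $p=0$ is Lemma 5(i). For the inductive step, split $[j,l]$ at $k$ into two parts of length at most $2^p$. Then
$$\Pi_{ln}E_{jl}=\Pi_{kn}E_{jk}+\Pi_{ln}E_{kl}F_{jk}+\Pi_{ln}(F_{kl}F_{jk}-F_{jl}).$$
By Lemma 5(ii), the last term contributes at most $C\Lambda\,d_{jl}(u)d_{jl}(v)$. In the notation of that lemma, the induction hypothesis bounds the first two terms by $\Lambda\varepsilon_p$ times
$$d_{jk}(u)d_{jk}(v)+d_{kl}(Au)d_{kl}(Av)+\sum_{a\ge1}\Big(d_{kl}(A^{(a)}u)\,d_{kl}(Ax^av)+d_{kl}(Ax^au)\,d_{kl}(A^{(a)}v)\Big).$$
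By Cauchy–Schwarz and Lemma 4(iv), the first two summands total at most $(1+Cm)d_{jl}(u)d_{jl}(v)$. Lemma 4 also gives $d_{kl}(A^{(a)}u)\le Cm\,d_{jl}(u)$ and $d_{kl}(Ax^av)\le C2^{-a}d_{jl}(v)$. The series is thus at most $Cm\,d_{jl}(u)d_{jl}(v)$, which proves (9).

For $p=\lceil\log_2n\rceil$ we have $\varepsilon_p\le Cn^{Cm}/m$. Take $l=n$ in (9) and use Lemma 4(i). The trace-norm unit ball is the convex hull of the $uv^*$ with unit $u,v$, so
$$\Lambda\le1+Cm+Cm\,n^{Cm}\Lambda.$$
If $Cm\,n^{Cm}\le\frac14$, this gives $\Lambda\le1+3Cm\,n^{Cm}$. By B.2, $\Lambda$ bounds the norm of the derivative. Taking $C_1=\max(4C,4)$ proves Theorem 3(a). ∎

### B.4 Proof of Theorem 3(b)

We use a direct sum of two blocks. The first is compressed only by arithmetic means and the second only by exponential means. The perturbation couples them. The coupling is governed by

$$\phi(s)=\partial_t\log g(s,t)\big|_{t=0}=\frac1s-\frac1{e^s-1}=\frac12-\sum_{j\ge1}\frac{2s}{s^2+4\pi^2j^2}.\tag{10}$$

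The next lemma turns the poles of $\phi$ at $\pm2\pi i$ into a power of $n$.

**Lemma 6.** *There exist finite-dimensional spaces $\mathcal E_0\subset\dots\subset\mathcal E_n$, unit vectors $u\in\mathcal E_0$ and $e_r\in\mathcal E_r\ominus\mathcal E_{r-1}$, and a self-adjoint $y_n$ on $\mathcal E_n$ with $\|y_n\|\le m$, whose compressions $y_r$ to $\mathcal E_r$ satisfy*
$$\Big|\frac1{\sqrt n}\sum_{r=1}^n\langle e_r,\phi(y_r)u\rangle\Big|\ge c\,m^2n^{m/40}.$$

*Proof.* Let $\mathbb H$ be the Hardy space of the disc. Let $T$ be the Toeplitz operator with symbol $m\chi$, where $\chi(z)=\operatorname{sgn}\operatorname{Im}z$. It is self-adjoint with $\|T\|\le m$.

On the circle, $\psi(z)=(1+z)/(1-z)$ has argument $\frac\pi2\chi$. For real $|\alpha|<\frac12$ we have $\psi^\alpha\in\mathbb H$ and
$$\overline{\psi^\alpha}=(\cos\pi\alpha-i\chi\sin\pi\alpha)\,\psi^\alpha.$$
The projection of the left-hand side onto $\mathbb H$ is the constant $1$. So if $\tan\pi\alpha=m/\omega$, then $(I\mp iT/\omega)^{-1}1=\cos(\pi\alpha)\,\psi^{\pm\alpha}$. Consequently
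$$2T(T^2+\omega^2)^{-1}1=\frac{\cos\pi\alpha}{i\omega}\,(\psi^\alpha-\psi^{-\alpha}).$$

Write $\psi^\alpha=\sum_dp_d(\alpha)z^d$ and $\phi(T)1=\sum_d\phi_dz^d$. For $\alpha>0$ all $p_d(\alpha)$ are non-negative, because $\log\psi$ has non-negative coefficients. Also $\psi^{-\alpha}(z)=\psi^\alpha(-z)$. By (10), $\phi_d=0$ for even $d\ge2$, while for odd $d$

$$\phi_d=i\sum_{j\ge1}\frac{\cos\pi\alpha_j}{\pi j}\,p_d(\alpha_j),\qquad\alpha_j=\frac1\pi\arctan\frac m{2\pi j}.\tag{11}$$

Let $\alpha=\alpha_1$, so that $m/20\le\alpha\le1/19$, and let $q_d=d\,p_d(\alpha)$. The identity $(1-z^2)(\psi^\alpha)'=2\alpha\psi^\alpha$ gives
$$q_1=2\alpha,\qquad q_2=4\alpha^2,\qquad q_{d+1}=q_{d-1}+2\alpha q_d/d.$$
For $d\ge2$ we have $(d+1)^{\alpha/2}-(d-1)^{\alpha/2}\le2\alpha d^{\alpha/2-1}$. By induction, $q_d\ge2\alpha^2d^{\alpha/2}$ for all $d\ge1$.

Take $\mathcal E_r=z^{n-r}\mathbb H$, $e_r=z^{n-r}$, $u=n^{-1/2}(z^n+\dots+z^{2n-1})$ and $y_n=T$. Multiplication by $z^{n-r}$ identifies $T$ with $y_r$, so
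$$\langle u,\phi(y_r)e_r\rangle=n^{-1/2}\sum_{d=r}^{r+n-1}\phi_d .$$
All terms in (11) have the same phase, and each $d\le n$ occurs for exactly $d$ values of $r$. The quantity in the lemma is therefore at least
$$\frac{\cos\pi\alpha}{\pi n}\sum_{d\le n,\ d\text{ odd}}q_d\ \ge\ c\,\alpha^2n^{\alpha/2}.$$

Finally, replace $\mathbb H$ by the polynomials of sufficiently large bounded degree. The truncated $y_r$ converge strongly as the degree grows, hence so do the $\phi(y_r)$. The bound survives with $c$ halved. ∎

*The composition.* Let $f_0,\dots,f_n$ be an orthonormal basis of $\mathbb C^{n+1}$. Put $\mathcal F_r=\operatorname{span}(f_0,\dots,f_r)$ and
$$b_r=n^{-1/2}\sum_{i=1}^r(f_if_0^*+f_0f_i^*),\qquad\|b_r\|\le1.$$
Take $\mathcal H_{2r}=\mathcal E_r\oplus\mathcal F_r$ and $\mathcal H_{2r-1}=\mathcal E_r\oplus\mathcal F_{r-1}$. The mean from $\mathcal H_{2r}$ to $\mathcal H_{2r-1}$ is exponential, and the mean from $\mathcal H_{2r-1}$ to $\mathcal H_{2r-2}$ is arithmetic. For real $|\zeta|\le m/4$, the matrices
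$$x_{2r}=y_r\oplus\log(I+\zeta b_r)$$
lie on a trajectory in $\mathcal B_m$.

Use the direction $h=\sum_{r=1}^n(e_rf_r^*+f_re_r^*)$, which has norm one, and the test matrix $\xi_0=uf_0^*$. Identify maps $\mathcal F_r\to\mathcal E_r$ with $\mathcal E_r\otimes\mathcal F_r$ through the basis $(f_i)$, in which $b_r$ is real symmetric. Put $\hat g(s,z)=g(s,\log(1+z))$. By (6), $\xi_r=\Pi_{0,2r}\xi_0$ satisfies

$$\xi_r=\hat g(y_r,\zeta b_r)\,\hat g(y_r,\zeta b_{r-1})^{-1}\,\xi_{r-1},\tag{12}$$

where the two arguments act on the two tensor factors. Define
$$\Xi(\zeta)=\operatorname{Tr}(h\xi_n)=\sum_{r=1}^n\langle e_r\otimes f_r,\xi_n\rangle,\qquad L=L_{2n}(m)\ge1.$$
By B.2,

$$|\Xi(\zeta)|\le L\qquad\text{for real }|\zeta|\le m/4.\tag{13}$$

At $\zeta=0$ every step of (12) is the identity. Differentiating there and applying Lemma 6 gives

$$|\Xi'(0)|=\Big|n^{-1/2}\sum_r\langle e_r,\phi(y_r)u\rangle\Big|\ge c\,m^2n^{m/40}.\tag{14}$$

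*A bound for complex $\zeta$.* For $s\in[-1,1]$, both $\hat g(s,z)$ and $1/\hat g(s,z)$ are holomorphic and uniformly bounded on $|z|\le\frac34$. So (12) defines $\Xi$ holomorphically near $|\zeta|\le\frac14$.

Let $\eta=\hat g(y_r,\zeta b_{r-1})^{-1}\xi_{r-1}$, which lies in $\mathcal E_r\otimes\mathcal F_{r-1}$. Then $\|\eta\|_2\le C\|\xi_{r-1}\|_2$ and
$$\xi_r-\xi_{r-1}=\big(\hat g(y_r,\zeta b_r)-\hat g(y_r,\zeta b_{r-1})\big)\eta.$$
Expand $\hat g$ in its second variable, and separate the terms linear in $\Delta=b_r-b_{r-1}$. Since $\|\Delta\|=n^{-1/2}$, the linear part has norm at most $Cn^{-1/2}\|\eta\|_2$ and the remainder at most $Cn^{-1}\|\eta\|_2$.

Now $b_{r-1}$ preserves $\mathcal F_{r-1}$, $\Delta$ maps $\mathcal F_{r-1}$ into $\mathbb Cf_r$, and $b_{r-1}f_r=0$. So the linear part lies in $\mathcal E_r\otimes f_r$ and is orthogonal to $\xi_{r-1}$. It follows that $\|\xi_r\|_2\le(1+C/n)\|\xi_{r-1}\|_2$. Therefore, with $B=C\sqrt n\ge e$,

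$$|\Xi(\zeta)|\le\sqrt n\,\|\xi_n\|_2\le B\qquad\text{for complex }|\zeta|\le\tfrac14.\tag{15}$$

*Conclusion.* Let $\rho=m/4$. In the upper or lower half of the disc $|\zeta|<\rho$, the harmonic measure of the semicircle is
$$\frac2\pi\Big|\arg\frac{\rho+\zeta}{\rho-\zeta}\Big|\le\frac{4|\zeta|}{\pi\rho}.$$
Since $\log|\Xi|$ is subharmonic, (13) and (15) give $|\Xi(\zeta)|\le L\,B^{4|\zeta|/(\pi\rho)}$. Cauchy's estimate on the circle of radius $\rho/(2\log B)$ then yields
$$|\Xi'(0)|\le C\,L\log(2n)/m.$$
Comparing with (14) gives $L\ge c_1m^3n^{m/40}/\log(2n)$. ∎
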